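# The Most Detectable Attractive Gauss-Markov Random Field Is One-Dimensional

Claude

*Autonomous unpublished manuscript*

**Abstract.** The detection of a stationary Gauss-Markov random field on $\mathbb Z^d$ in white noise is considered, for fields whose partial correlations are nonnegative. It is shown that every such field, whatever its dimension and neighborhood, is dominated by a field of independent one-dimensional (1D) Gauss-Markov chains at the same signal-to-noise ratio (SNR). The domination holds simultaneously for the Neyman-Pearson, Bayesian and Hoeffding error exponents. The largest Neyman-Pearson exponent in the class follows in closed form, and uncorrelated samples attain it exactly when the SNR is at least 0 dB. The proof rests on a new inequality: $\mathrm{mmse}(\mathrm{SNR})^{-2}-\mathrm{SNR}^2$ is concave. For the symmetric first order model in the plane, the optimal correlation is shown to be unique and continuous in the SNR, contrary to a previously reported discontinuity.

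***Index Terms-*** Neyman-Pearson detection, error exponent, GMRF, MMSE

## 1. Introduction

Consider a lattice of sensors that must decide whether a random field of known power is present. Which correlation structure makes this easiest? Does it help to have correlated neighbors in several directions? At what SNR does correlation begin to help at all?

Sung, Poor and Yu [1] studied one planar family, the symmetric first order autoregression (SFAR). From numerical evaluation they reported that its optimal correlation jumps as the SNR decreases, which does not happen in 1D. This suggests that higher dimensions offer a mode of detection that a line of sensors lacks. We test that suggestion by optimizing over the dimension, the neighborhood and the coefficients together. The hypotheses are

$$
\mathcal H_0: Y_x=W_x\qquad\text{vs.}\qquad \mathcal H_1: Y_x=\sqrt s\,X_x+W_x, \tag{1}
$$

where $x$ ranges over a growing cube of $n$ sites in $\mathbb Z^d$ and the $W_x$ are i.i.d. $\mathcal N(0,1)$. The signal $X$ is a unit-variance Gauss-Markov random field (GMRF) independent of $W$, and $s>0$ is the SNR.

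### 1.1. Summary of Results

We call a GMRF *attractive* if its conditional regression coefficients are nonnegative. For every stationary attractive field and every SNR, a single chain field has an error trade-off at least as good in the exponential scale (Theorem 2). Hence the largest Neyman-Pearson exponent in the class is independent of $d$. It is attained only by chain fields, and we give it explicitly (Corollary 1).

We then fix a neighborhood pattern and vary the correlation strength. For every pattern in every dimension, correlation begins to help at exactly 0 dB, and the optimal strength leaves zero continuously (Theorem 3). For the SFAR there is a single mode at every SNR, and it never jumps (Theorem 4). At low SNR the best SFAR falls short of the best chain by a factor of order $\log(1/s)$.

### 1.2. Related Work

The closest result is that of Sung, Tong and Poor [3, Theorem 2]. Within the 1D first order family, they proved that the threshold is $s=1$ and characterized the optimal coefficient by an implicit equation. The spectral formula for the exponent on lattices is from [1, 2], and the discontinuity is reported in both papers. Other work treats nearest-neighbor graphs [4], least favorable spectra [5] and minimax detection of GMRF patches [6]. We know of no earlier comparison of exponents across dimensions and neighborhoods.

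Two ideas are borrowed. Inequality (6) below is the classical path-product property of inverse M-matrices [7]. Integrating a single crossing of minimum mean-square error (MMSE) curves is a technique of Guo, Wu, Shamai and Verdú [8], whose reference input is a Gaussian scalar. Here the reference is a Markov chain, and the single crossing comes from Theorem 1, which appears to be new.

## 2. Data Model

We write $\langle\cdot\rangle$ for the average over $\omega\in(-\pi,\pi]^d$.

**Definition 1 (Attractive field).** An attractive field is a zero-mean stationary Gaussian field with spectrum

$$
g(\omega)=\Big(\sum_x\theta_xe^{-\iota x\cdot\omega}\Big)^{-1},\qquad \langle g\rangle=1,
$$

where $\theta$ is summable, $\theta_x=\theta_{-x}\le0$ for $x\neq0$, and $\sum_x\theta_x>0$.

This is the conditional autoregression of [1] with a sign condition. Infinite neighborhoods are allowed.

**Definition 2 (Chain field).** A chain field is an attractive field with $\theta$ supported on $\{0,\pm v\}$ for some $v\ne 0$. Equivalently, $1/g=b-\sqrt{b^2-1}\,\cos(v\cdot\omega)$ for some $b\ge1$.

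A chain field consists of independent first order autoregressions along the direction $v$, with coefficient $a=\sqrt{(b-1)/(b+1)}$. The i.i.d. field is the case $b=1$.

The per-sensor mutual information and MMSE at SNR $t$ are

$$
I(t)=\tfrac12\langle\log(1+tg)\rangle,\qquad m(t)=2I'(t)=\langle g_t\rangle,\qquad g_t=\frac g{1+tg}.
$$

A subscript $b$ refers to a chain field. For it,

$$
m_b(t)=\frac1r,\qquad I_b(t)=\frac12\log\frac{r+1+t}{r+1-t},\qquad r=\sqrt{1+2bt+t^2}. \tag{2}
$$

The first formula is the standard average of $1/(b+t-\sqrt{b^2-1}\cos\omega)$, and the second is checked by differentiation.

## 3. Performance Measure: Error Exponents

At a fixed false-alarm level, the exponent of the miss probability is [1, 2]

$$
\mathcal K=I(s)-\tfrac s2m(s)=\langle\phi(sg)\rangle,\qquad \phi(x)=\tfrac12\Big(\log(1+x)-\frac x{1+x}\Big). \tag{3}
$$

The eigenvalues of the signal covariance matrix are asymptotically distributed as $g$, by the multidimensional Szegő theorem. For the densities $p_0,p_1$ in (1), this gives

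$$
C(\beta):=\lim_{n\to\infty}-\frac1n\log\int p_0^\beta p_1^{1-\beta}=I(\beta s)-\beta I(s),\qquad 0\le\beta\le1. \tag{4}
$$

Since $C$ is smooth, the Chernoff and Hoeffding theorems for dependent data apply [9]. The Bayesian exponent is $\max_\beta C(\beta)$. If the false-alarm exponent must be at least $E_F>0$, the best miss exponent is $\sup_{0\le\beta<1}(C(\beta)-\beta E_F)/(1-\beta)$. Both increase with the function $C$.

### 3.1. A Concavity Property of the MMSE

**Theorem 1 (Concavity).** *For every attractive field, $t\mapsto m(t)^{-2}-t^2$ is concave on $[0,\infty)$. It is affine for chain fields and strictly concave for all other fields.*

*Proof:* Fix $t$ and put $M_j=\langle g_t^j\rangle/m(t)^j$. Since $\partial_tg_t=-g_t^2$, we have $m'=-m^2M_2$ and $m''=2m^3M_3$. Hence

$$
(m^{-2})''=6M_2^2-4M_3. \tag{5}
$$

Let $p(x)=-\theta_x/(\theta_0+t)$ for $x\ne0$. These numbers are nonnegative with sum less than one. They define a symmetric random walk from the origin, killed at each step with the remaining probability.

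Expand $g_t=1/(t+1/g)$ in a geometric series. Its Fourier coefficient at $x$ is then seen to be proportional to the expected number of visits to $x$. Therefore the coefficient $h(x)$ of $g_t/m(t)$ is the probability that the walk ever visits $x$. One way to visit $x+y$ is to visit $x$ first, so

$$
h(x+y)\ge h(x)h(y). \tag{6}
$$

Order $\mathbb Z^d$ lexicographically and let $S=\sum_{x\succ0}h(x)^2$. By Parseval's identity,

$$
M_2=1+2S,\qquad M_3=\sum_{x+y+z=0}h(x)h(y)h(z).
$$

The zero triple contributes $1$ to $M_3$, and the triples with exactly one zero entry contribute $6S$. In every remaining triple, exactly two entries have the same sign. There are three choices for this pair and two for its sign. Thus, by (6),

$$
M_3=1+6S+6\sum_{x,y\succ0}h(x)h(y)h(x+y)\ \ge\ 1+6S+6S^2=\frac{3M_2^2-1}2 .
$$

With (5), this gives $(m^{-2})''\le2$. Chain fields give equality by (2).

Any other field has sites $0\prec v\prec v'$ with $p(v),p(v')>0$. Take $x=v$ and $y=v'-v$. Then $h(x)>0$ and $h(y)\ge p(v')p(-v)>0$. Moreover (6) is strict for this pair, because the walk can jump to $v'$ and be killed without visiting $v$. Hence $(m^{-2})''<2$ for all $t$. ∎

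### 3.2. Domination by a Chain

**Theorem 2 (Domination).** *Consider an attractive field that is not a chain field, and fix $s>0$. There is a unique $b\ge1$ with $I_b(s)=I(s)$. For this $b$,*

$$
\mathcal K<\mathcal K_b\qquad\text{and}\qquad C(\beta)<C_b(\beta)\quad\text{for all }0<\beta<1.
$$

*In particular, this one chain field has a larger Bayesian exponent, and a miss exponent at least as large at every false-alarm exponent.*

*Proof:* As $b$ increases from 1 to $\infty$, the quantity $I_b(s)=\frac12\int_0^sm_b$ decreases continuously and strictly from $\frac12\log(1+s)$ to 0. Jensen's inequality gives $0<I(s)\le\frac12\log(1+s)$, so $b$ exists and is unique.

By Theorem 1, $\Delta=m^{-2}-m_b^{-2}$ is strictly concave with $\Delta(0)=0$. Hence $\Delta(t)/t$ is strictly decreasing. Since $\int_0^s(m-m_b)=0$, there is $t_0\in(0,s)$ such that $m<m_b$ on $(0,t_0)$ and $m>m_b$ on $(t_0,s]$.

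It follows that $I(t)<I_b(t)$ for $0<t<s$ and that $m(s)>m_b(s)$. Now apply (3) and (4). ∎

**Corollary 1 (Optimal field).** *Let $\mathcal K^*(s)$ be the supremum of $\mathcal K$ over all attractive fields on $\mathbb Z^d$.*

*(i) If $s\ge1$, then $\mathcal K^*(s)=\phi(s)$, attained only by the i.i.d. field.*

*(ii) If $s<1$ and $q=\sqrt{2-s^2}$, then*

$$
\mathcal K^*(s)=\frac12\log\frac{2+q+s}{2+q-s}-\frac s{2(1+q)},
$$

*attained exactly by the chain fields with $b=(1+q-s^2)/s$. As $s\to0$, $\mathcal K^*(s)\sim(\frac32-\sqrt2)s$.*

*Proof:* By Theorem 2, only chain fields need be considered. By (2),

$$
\mathcal K_b=\frac12\log\frac{r+1+s}{r+1-s}-\frac s{2r},
$$

where $r$ ranges over $[1+s,\infty)$. The derivative in $r$ is $s/(2r^2)-s/((r+1)^2-s^2)$, which has the sign of $2-s^2-(r-1)^2$. So the unique maximizer is $r=1+s$ if $s\ge1$, and $r=1+q$ otherwise. ∎

Neither attractiveness nor stationarity can be dropped, because $\phi(2)/2\approx0.108$ exceeds $\mathcal K^*(1)=\phi(1)\approx0.097$. At $s=1$, signed conditional autoregressions approach the larger value by approximating a spectrum equal to 2 on half the frequencies and 0 elsewhere. Independent pairs of strongly and positively correlated sensors also approach it.

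## 4. Optimal Correlation for a Given Neighborhood

Fix a symmetric probability distribution $w$ on $\mathbb Z^d\setminus\{0\}$, and let $A(\omega)=\sum_xw_xe^{\iota x\cdot\omega}$. We consider the attractive fields with $g\propto1/(1-zA)$, $0\le z<1$, and denote their exponent by $\mathcal K(s,z)$. The SFAR with edge dependence factor $\zeta$ has $A=\frac12(\cos\omega_1+\cos\omega_2)$ and $z=4\zeta$.

### 4.1. The 0 dB Threshold

For $z>0$ put

$$
\lambda=1/z,\qquad G(\lambda)=\langle(\lambda-A)^{-1}\rangle,\qquad F=1/G,\qquad \mu=\lambda+sF(\lambda).
$$

Then $g=F(\lambda)/(\lambda-A)$ and $m(t)=F(\lambda)/F(\lambda+tF(\lambda))$, so that

$$
2\mathcal K=\int_\lambda^\mu G(x)\,dx-(\mu-\lambda)G(\mu)=\int_\lambda^\mu(x-\lambda)|G'(x)|\,dx. \tag{7}
$$

**Lemma 1.** *Suppose that $\partial_\lambda\mathcal K=0$ at $(s,\lambda)$. Then at that point*

*(a) $s<1$;*

*(b) $\partial_s\partial_\lambda\mathcal K>0$;*

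*(c) $\partial_\lambda^2\mathcal K<0$, provided that $m(s)>1/2$.*

*Proof:* Define

$$
R_0=sF'(\lambda),\qquad R_1=s\,\frac{F(\mu)-F(\lambda)}{\mu-\lambda},\qquad R_2=sF'(\mu).
$$

Write $k=R_1$, $r=1+k=1/m(s)$ and $U=1+R_0=\partial_\lambda\mu$. Differentiating (7) gives

$$
2r^2F(\lambda)\,\partial_\lambda\mathcal K=N:=R_2U-kr. \tag{8}
$$

View $A$ as a multiplication operator and take the Schur complement of $\lambda-A$ onto the constant functions. Since $\langle A\rangle=0$, this gives

$$
F(\lambda)=\lambda-\int\frac{d\sigma(e)}{\lambda-e}
$$

for a nonzero positive measure $\sigma$ on $[-1,1]$. In particular, $F'>1$ and $F''<0$.

Put $\xi=(\lambda-e)/(\mu-e)\in(0,1)$ and $d\rho=s\,d\sigma/(\lambda-e)^2$. Then $R_j=s+\int\xi^jd\rho$. Also let $\delta_j=\int(1-\xi)\xi^jd\rho>0$, so that $\delta_0=R_0-R_1=U-r$ and $\delta_1=R_1-R_2$. The hypothesis $N=0$ can be written in either of the forms

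$$
R_0R_2-R_1^2=\delta_1,\qquad \delta_1=k\delta_0/U. \tag{9}
$$

(a) The Cauchy-Schwarz inequality gives $(R_0-s)(R_2-s)\ge(R_1-s)^2$. By (9), this reads $\delta_1\ge s(\delta_0-\delta_1)$, that is, $k\ge s(1+\delta_0)$.

By Theorem 1, $m(t)^{-2}-t^2$ lies below its tangent $1+2F'(\lambda)t$ at zero. At $t=s$ this gives $r^2\le1+2R_0+s^2$, that is, $k^2\le2\delta_0+s^2$. The two bounds on $k$ yield $s^2(2+\delta_0)\le2$, so $s<1$.

(b) Let $M=F'(\lambda)$. We have $\partial_\lambda g=g(M-g)/F(\lambda)$ and $\phi'(x)=x/(2(1+x)^2)$. Hence

$$
\partial_\lambda\mathcal K=\frac{s^2}{2F(\lambda)}\big\langle(M-g)g_s^2\big\rangle .
$$

When this average vanishes, its derivative in $s$ equals

$$
2\Big\langle(g-M)\Big(g_s-\frac M{1+sM}\Big)g_s^2\Big\rangle .
$$

This is positive, because $g_s$ is a strictly increasing function of the nonconstant function $g$.

(c) Let a dot denote $(\mu-\lambda)\partial_\lambda$ at fixed $s$. From $F''(x)=-2\int(x-e)^{-3}d\sigma$ and $r=F(\mu)/F(\lambda)$, we obtain

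$$
\dot R_0=-2\delta_{-1},\qquad \dot R_2=-2U\delta_2,\qquad \dot k=R_2U-rR_0=-r\delta_0 .
$$

By the Cauchy-Schwarz inequality and (9),

$$
\delta_{-1}\ge\delta_0^2/\delta_1=\delta_0U/k,\qquad \delta_2\ge\delta_1^2/\delta_0=\delta_0k^2/U^2 .
$$

Using $R_2=kr/U$, we conclude that

$$
\dot N=-2U^2\delta_2-2R_2\delta_{-1}+(1+2k)r\delta_0\le\delta_0\big(-2k^2-2r+(1+2k)r\big)=\delta_0(k-1).
$$

This is negative when $m(s)>1/2$. ∎

**Theorem 3 (Universal threshold).** *The following hold for every $d$ and every pattern $w$.*

*(i) If $s\ge1$, then $\mathcal K(s,z)$ is strictly decreasing in $z$.*

*(ii) If $s<1$, then $z=0$ is a strict local minimum.*

*(iii) Maximizers exist for all $s<1$ close to 1, and they tend to 0 as $s\uparrow1$.*

*Proof:* (i) By Lemma 1(a) there is no critical point in $(0,1)$, so $\mathcal K$ is strictly monotone in $z$. It decreases by Corollary 1(i).

(ii) Since $\langle g-1\rangle=0$ and $g-1=zA+O(z^2)$,

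$$
\mathcal K=\phi(s)+\tfrac12s^2\phi''(s)\langle A^2\rangle z^2+O(z^3),\qquad \phi''(s)=\frac{1-s}{2(1+s)^3}>0 .
$$

(iii) Fix $z_0\in(0,1)$. The function $\phi$ is increasing. So for $s<1$ and $z\ge z_0$, part (i) gives $\mathcal K(s,z)\le\mathcal K(1,z_0)<\phi(1)$. On the other hand, $\mathcal K(s,0)\to\phi(1)$. Hence for $s$ close to 1 the maximum is attained, and only in $[0,z_0)$. ∎

### 4.2. Symmetric First Order Autoregression

For the SFAR we can also exclude jumps below the threshold.

**Theorem 4 (No discontinuity).** *For the SFAR and $0<s<1$, the exponent has exactly one critical point $\zeta^*(s)$ in $(0,1/4)$, and it is the global maximizer. The function $\zeta^*$ is real analytic and strictly decreasing. Furthermore,*

$$
\zeta^*(s)\sim\sqrt{\tfrac2{11}(1-s)}\quad(s\uparrow1),
$$

$$
\zeta^*(s)\to\tfrac14\quad\text{and}\quad\max_\zeta\mathcal K\sim\frac s{2\log(1/s)}\quad(s\downarrow0).
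$$

Let $K$ and $E$ be the complete elliptic integrals of modulus $z$, and let $c=1-z^2$. Then $G=\frac2\pi zK$ (see [1]). The standard formulas $dK/dz=(E-cK)/(zc)$ and $dE/dz=(E-K)/z$ give

$$
|G'(\lambda)|=\frac{2E}{\pi(\lambda^2-1)},\qquad F'(\lambda)=\frac{\pi E}{2cK^2}. \tag{10}
$$

The proof of the theorem uses two lemmas.

**Lemma 2.** *For the SFAR, $\sqrt{F'}$ is a convex function of $G^2$.*

*Proof:* Put $u=E/K\in(0,1)$ and $\bar u=1-u$. The Jacobi function $\mathrm{dn}$ satisfies

$$
E=\int_0^K\mathrm{dn}^2t\,dt,\qquad \mathrm{dn}^2t\ \mathrm{dn}^2(K-t)=c,\qquad c\le\mathrm{dn}^2\le1 .
$$

So $u$ is an average of $(\mathrm{dn}^2+c/\mathrm{dn}^2)/2$, which lies in $[\sqrt c,(1+c)/2]$. Thus

$$
\max(0,2u-1)\le c\le u^2. \tag{11}
$$

Let $D=d/d\log G=(zc/u)\,d/dz$ and $Q=u^2-2uc+c$. Then

$$
Dc=-\frac{2c(1-c)}u,\qquad D\log K=\frac{u-c}u,\qquad D\log E=-\frac{c\bar u}{u^2},\qquad Du=-\frac Qu .
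$$

Consequently,

$$
\ell:=D\log F'=\frac{\bar u(2u-c)}{u^2}>0,\qquad
D\log\ell=\frac{Q(1+\bar u)}{u^2\bar u}-\frac{2(u-c)^2}{u(2u-c)}.
$$

The slope of $\sqrt{F'}$ against $G^2$ is $\sqrt{F'}\,\ell/(4G^2)$. We must therefore show that $D\log\ell+\ell/2-2\ge0$.

By (11), $0<u-c\le\bar u(2u-c)$. Hence

$$
u^2\Big(D\log\ell+\frac\ell2-2\Big)\ge T:=\frac{Q(1+\bar u)}{\bar u}-2u\bar u(u-c)+\frac{\bar u(2u-c)}2-2u^2 .
$$

For fixed $u$, $T$ is affine in $c$. It suffices to check the endpoints in (11):

- At $c=u^2$, $\;T=2u^3\bar u+\frac12u\bar u(1+\bar u)$.
- At $c=2u-1$ with $u\ge\frac12$, $\;T=\bar u\big[(1-2\bar u)(3-\bar u)+\frac12\big]$.
- At $c=0$ with $u\le\frac12$, $\;T=u^3/\bar u+u\bar u(1-2u)$.

All three values are positive. ∎

**Lemma 3.** *For the SFAR, $m(s)>1/2$ whenever $\partial_\lambda\mathcal K=0$.*

*Proof:* Fix $\lambda$ and let $s_2$ be the SNR at which $m=1/2$, that is, $F(\mu)=2F(\lambda)$. By Lemma 1(b), $\partial_\lambda\mathcal K$ has at most one zero as a function of $s$, and is negative before it. Since $m$ is decreasing, it suffices to show that $N=R_2(1+R_0)-2$ is positive at $s_2$.

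For $1\le x\le2$, define $\lambda_x$ by $F(\lambda_x)=xF(\lambda)$. Then $s_2=\int_1^2dx/F'(\lambda_x)$, and

$$
G(\lambda_x)^2=\eta\, G(\lambda)^2+(1-\eta)G(\mu)^2,\qquad \eta=\frac{4x^{-2}-1}3 .
$$

Put $\tau=\sqrt{F'(\lambda)/F'(\mu)}>1$ and $\psi(y)=(1+(\tau-1)y)^{-2}$. Lemma 2 gives $R_2\ge\int_1^2\psi(\eta)\,dx$.

We compare $\eta$ with $\eta_0=\frac23(2-x)$. The difference $\eta-\eta_0$ is convex, vanishes at $x=2$ and has integral zero. So it is first positive and then negative. Since $\psi$ is convex, $\psi'(\eta_0)$ is decreasing in $x$, and

$$
\int_1^2\big(\psi(\eta)-\psi(\eta_0)\big)dx\ge\int_1^2\psi'(\eta_0)(\eta-\eta_0)\,dx\ge0 .
$$

Hence $R_2\ge\int_1^2\psi(\eta_0)\,dx=3/(1+2\tau)$. As $R_0=\tau^2R_2$,

$$
N\ge\frac3{1+2\tau}+\frac{9\tau^2}{(1+2\tau)^2}-2=\frac{(\tau-1)^2}{(1+2\tau)^2}>0 .\qquad∎
$$

*Proof of Theorem 4:* From (7), (10) and $E\le\pi/2$, we have

$$
2\mathcal K\le\min\Big\{\frac s{2G(\lambda)},\ \frac{s^2}{2(\lambda^2-1)G(\lambda)^2}\Big\}. \tag{12}
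$$

Since $\pi G(1+\epsilon)\sim\log(1/\epsilon)$ as $\epsilon\downarrow 0$, the exponent tends to zero as $\zeta\to1/4$. Together with Theorem 3(ii), this shows that an interior maximizer exists.

By Lemmas 3 and 1(c), every interior critical point is a nondegenerate maximum. So there is only one. The implicit function theorem shows that it is analytic in $s$. By Lemma 1(b), $\lambda^*$ is strictly increasing in $s$, so $\zeta^*$ is strictly decreasing.

*Behavior as $s\uparrow1$.* The exponent is even in $\zeta$, as the shift $\omega\mapsto\omega+(\pi,\pi)$ shows. With $B=4A$, we have $\langle B^2\rangle=4$, $\langle B^4\rangle=36$ and $g-1=\zeta B+\zeta^2(B^2-4)+O(\zeta^3)$. Therefore, up to $O(\zeta^6)$,

$$
\langle(g-1)^3\rangle=60\zeta^4,\qquad \langle(g-1)^4\rangle=36\zeta^4 .
$$

Since $\phi''(1)=0$, $\phi'''(1)=-\frac1{16}$ and $\phi''''(1)=\frac3{16}$, we obtain the analytic expansion

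$$
\mathcal K=\phi(s)+\frac{s^2(1-s)}{(1+s)^3}\,\zeta^2-\Big(\frac{11}{32}+O(1-s)\Big)\zeta^4+O(\zeta^6).
$$

By Theorem 3(iii), $\zeta^*\to0$. Setting the derivative to zero gives $\zeta^{*2}\sim\frac2{11}(1-s)$.

*Behavior as $s\downarrow0$.* Put $L=\log(1/s)$ and $\lambda=1+\epsilon$. The quantity $(\lambda^2-1)G^2=\frac4{\pi^2}cK^2$ increases with $\lambda$, because $D\log(cK^2)=-2\bar u/u<0$. So (12) gives $\mathcal K=O(s/L^2)$ uniformly for $\epsilon\ge s$.

For $\epsilon\le s$, we have $\mu-\lambda\le(1+o(1))\pi s/L$. Also $|G'(x)|=(1+o(1))/(\pi(x-1))$ uniformly on $[\lambda,\mu]$. Then (7) gives $2\mathcal K\le(1+o(1))s/L$.

The choice $\epsilon=s/L^2$ attains this bound asymptotically, since then $\mu-\lambda\sim\pi s/L\gg\epsilon$. Both remaining claims follow. ∎

Theorem 4 concerns exactly the function in [1, Corollary 1], so the reported second mode and discontinuity do not occur. One possible source of the discrepancy is the evaluation of $K(4\zeta)$ by a routine that expects the squared modulus. That replaces the normalization $1+4\zeta^2+\cdots$ by $1+\zeta+\cdots$, which makes $\zeta=0$ a local maximum at every SNR. We have not verified that this is the cause.

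## 5. Conclusions

We have determined the most detectable stationary attractive GMRF at every SNR and in every dimension. It is the i.i.d. field at or above 0 dB, and an explicit field of independent 1D chains below 0 dB. Chain fields also dominate along the whole trade-off between the two error exponents. The 0 dB threshold holds for every neighborhood pattern, and the optimal correlation is continuous there.

For the SFAR, the optimum is unique and continuous at all SNRs. Its exponent is smaller than that of the best chain by a factor asymptotic to $(3-2\sqrt2)\log(1/s)$ as $s\to0$. Whether the optimum below 0 dB is unique for every pattern remains open.

## References

[1] Y. Sung, H. V. Poor and H. Yu, "Large deviations analysis for the detection of 2D hidden Gauss-Markov random fields using sensor networks," *Proc. ICASSP*, 2008; arXiv:0801.3073.

[2] Y. Sung, H. V. Poor and H. Yu, "How much information can one get from a wireless ad hoc sensor network over a correlated random field?," *IEEE Trans. Inform. Theory*, 2009; arXiv:0903.1496.

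[3] Y. Sung, L. Tong and H. V. Poor, "Neyman-Pearson detection of Gauss-Markov signals in noise: Closed-form error exponent and properties," *IEEE Trans. Inform. Theory*, 2006; arXiv:cs/0506028.

[4] A. Anandkumar, L. Tong and A. Swami, "Detection of Gauss-Markov random fields with nearest-neighbor dependency," arXiv:0706.1588.

[5] W. Zhang and H. V. Poor, "On minimax robust detection of stationary Gaussian signals in white Gaussian noise," arXiv:1004.5479.

[6] E. Arias-Castro, S. Bubeck, G. Lugosi and N. Verzelen, "Detecting Markov random fields hidden in white noise," arXiv:1504.06984.

[7] R. A. Willoughby, "The inverse M-matrix problem," *Linear Algebra Appl.*, vol. 18, 1977.

[8] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inform. Theory*, 2011; arXiv:1004.3332.

[9] F. Hiai, M. Mosonyi and T. Ogawa, "Error exponents in hypothesis testing for correlated states on a spin chain," *J. Math. Phys.*, vol. 49, 2008.
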